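\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Separation under Local Stability: A Short Proof for Robust $k$-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Local stability asks that a single optimal cluster, and not necessarily the whole clustering,
survive perturbations of the input distances.
The notion is due to Balcan and White (2017), whose main structural theorem concerns $k$-center:
if all optimal clusters have more than $2\epsilon n$ points, and at least three of them are
$(3,\epsilon)$-locally perturbation resilient, then any two resilient clusters are farther apart than the optimal radius.

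In this work, we give a short, self-contained proof of this theorem.
We show that the center of each resilient cluster has a \emph{substitute},
that no point is a substitute for two resilient clusters,
and that two nearby resilient clusters would produce such a point.
All perturbations in our proof are metrics, so we also obtain the theorem under the weaker assumption of metric perturbation resilience.
\end{abstract}

\section{Introduction}

The $k$-center problem asks for $k$ points of a metric space that minimize the largest distance from a point to its nearest chosen point.
It is NP-hard, and one response is to study instances whose optimal clustering is insensitive to changes in the distances~\cite{bl12,abs12}.
Real data may have this property only approximately, and only in places.
To model such data, Balcan and White~\cite{bw17} call an optimal cluster
\emph{$(\alpha,\epsilon)$-locally perturbation resilient} (LPR) if it reappears, up to $\epsilon n$ points,
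whenever the distances are stretched by factors of at most $\alpha$.

Their main structural result~\cite[Theorem~16]{bw17} turns this approximate promise into an exact conclusion.
When the optimal clusters are not too small and at least three are $(3,\epsilon)$-LPR,
no two points from different LPR clusters lie within the optimal radius $r^*$ of each other.
The proof is long. It first splits into cases according to the existence of first- and second-order cluster-capturing centers,
and partitions all non-centers of the instance, in order to find $k+2$ points of which any $k$ are optimal under a perturbation.
It then derives three constraints on how LPR clusters can rank these points, and eliminates the possible rankings case by case.
We show that most of this structure can be avoided.

\subsection{Our results and techniques}

\paragraph{A short proof of separation}
In Section~\ref{sec:main}, we prove the theorem of Balcan and White under its original hypotheses, without appeal to any earlier result.
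Informally, a substitute for an LPR cluster is a non-center that takes over the cluster when it is swapped with the optimal center.
A nearest-neighbor argument shows that substitutes exist, and the pigeonhole principle shows that they cannot be shared.
One counting step then gives the theorem.
We need no classification of cluster-capturing centers, no partition of the non-centers,
no set of $k+2$ interchangeable points, and no enumeration of rankings.

\paragraph{Metric perturbations}
The proof in~\cite{bw17} uses a perturbation that can violate the triangle inequality (Fact~25 there),
and the journal version lists its $(3,\epsilon)$ results as not covering metric perturbation resilience~\cite[Table~1]{bhw20}.
Our perturbations all come from one formula, which always yields a metric.

\subsection{Related work}

\noindent{\bf Perturbation resilience}~~
The notion originates with Bilu and Linial~\cite{bl12}, and Awasthi et al.~\cite{abs12} brought it to center-based clustering.
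The $(\alpha,\epsilon)$ variant is due to Balcan and Liang~\cite{bl16}, and the metric variant to Angelidakis et al.~\cite{amm17}.
For $k$-center, Balcan et al.~\cite{bhw16} proved separation when the entire instance is $(3,\epsilon)$-perturbation resilient.
That paper and~\cite{bw17} were combined in~\cite{bhw20}, which retains the approach through cluster-capturing centers.
Short separation proofs are known under other assumptions.
Chekuri and Gupta~\cite{cg18} give one for exact $2$-perturbation resilience,
and Bandyapadhyay~\cite{b20} gives one for $(3,\epsilon)$-perturbation resilient non-uniform $k$-center,
where clusters are induced by covering balls and need not be Voronoi tiles.
Both assume that the whole instance is resilient.

\medskip
\noindent{\bf Ideas we borrow}~~
Several of our ingredients come from~\cite{bhw16,bw17}.
These papers cap stretched distances so that approximate solutions become optimal,
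and Lemma~\ref{lem:flat} is a closed-form variant of that construction.
They match resilient clusters to centers by majority, and they observe that an optimal center
can take over another resilient cluster only by losing most of its own.
The final proof in~\cite{bw17} also uses a point closest to an optimal center,
and its last case applies the pigeonhole principle to three clusters and two non-centers.
Our contribution is to isolate the notion of a substitute,
and to show that a cluster taken over by another optimal center must share a substitute with a further LPR cluster.
With this step, the pigeonhole argument applies directly.

\section{Preliminaries}

An instance is a metric space $(S,d)$ on $n$ points, together with an integer $k$.
The \emph{cost} of a set $X\subseteq S$ of $k$ centers is $\max_{z\in S}d(z,X)$, where $d(z,X)=\min_{x\in X}d(z,x)$.
A \emph{Voronoi partition} for $X$ assigns each point to one of its nearest centers, and the points assigned to $x$ form the \emph{tile} of $x$.
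An \emph{optimal clustering} is any Voronoi partition for a set of $k$ centers of minimum cost.
We fix an optimal clustering $C_1,\dots,C_k$, with centers $O=\{c_1,\dots,c_k\}$ and cost $r^*$.
Points outside $O$ are \emph{non-centers}, and we abbreviate $(O\setminus\{c_i\})\cup\{p\}$ to $O-c_i+p$.
We assume $r^*>0$, since otherwise the separation theorem is trivial.

A distance function $d'$ is an \emph{$\alpha$-perturbation} if $d\le d'\le\alpha d$.
Two sets are \emph{$\epsilon$-close} if their symmetric difference has at most $\epsilon n$ points.

\begin{definition}[\cite{bw17}]\label{def:lpr}
An optimal cluster $C_i$ is \emph{$(\alpha,\epsilon)$-LPR} if every optimal clustering under every $\alpha$-perturbation
has a tile that is $\epsilon$-close to $C_i$.\footnote{The proofs in~\cite{bw17} likewise apply
the condition to all optimal sets of centers and all ways of breaking ties.}
\end{definition}

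The \emph{metric} version of the definition only considers perturbations that are metrics, so it is a weaker requirement.
We build all of our perturbations from the nondecreasing functions
\[
f_\lambda(t)=\max\bigl(t,\ \lambda\min(t,r^*)\bigr),\qquad \lambda\ge1,
\]
which take the constant value $\lambda r^*$ on the interval $[r^*,\lambda r^*]$.

\begin{lemma}\label{lem:flat}
Given $\lambda\ge1$ and a metric $e\ge d$ on $S$, the function $f_\lambda\circ e$ is a metric.
Every set of $k$ centers of cost at most $\lambda r^*$ under $e$ is optimal under $f_\lambda\circ e$.
\end{lemma}

\begin{proof}
Truncating or scaling a metric gives a metric, and so does taking the maximum of two metrics.
Every set of $k$ centers costs at least $r^*$ under $e$, and therefore at least $f_\lambda(r^*)=\lambda r^*$ under $f_\lambda\circ e$.
The sets in the statement cost at most $f_\lambda(\lambda r^*)=\lambda r^*$.
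\end{proof}

\section{Robust local perturbation resilience}\label{sec:main}

In this section, we prove the separation theorem. From now on, LPR means $(3,\epsilon)$-LPR.

\begin{theorem}\label{thm:main}
Given a $k$-center instance in which every optimal cluster has more than $2\epsilon n$ points and at least three optimal clusters are LPR,
any two points $u,v$ from different LPR clusters satisfy $d(u,v)>r^*$.
This holds even for the metric version of Definition~\ref{def:lpr}.
\end{theorem}

In particular, if all optimal clusters that come within $r^*$ of $C_i$ are LPR, including $C_i$ itself,
then $C_i$ is a connected component of the graph joining points at distance at most $r^*$.
This is the property used in~\cite{bw17} to recover such clusters exactly.

\paragraph{Proof idea for Theorem~\ref{thm:main}}
If two LPR clusters are close, then some non-center $w$ is within $3r^*$ of all their points.
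It cannot be a substitute for both, so when $w$ replaces the center of one of them, say $C_1$, another optimal center $c_j$ takes over $C_1$.
We then repeat the swap using a substitute $p$ for an LPR cluster other than $C_1$ and $C_j$.
Being a substitute, $p$ attracts few points of $C_j$.
Thus $c_j$ keeps most of its own cluster and cannot take over $C_1$.
This leaves only $p$, which is then a substitute for two clusters.

\paragraph{Formal analysis of Theorem~\ref{thm:main}}
We assume the hypotheses of the theorem throughout.
Let $D=f_3\circ d$. This is a metric $3$-perturbation, and
\begin{equation}\label{eq:D}
D(x,y)\le 3r^*\iff d(x,y)\le 3r^*,\qquad\qquad D(x,y)<3r^*\iff d(x,y)<r^*.
\end{equation}
A point \emph{covers} $C_i$ if it is within distance $3r^*$ of every point of $C_i$ under $d$.
Optimal clusters have diameter at most $2r^*$, so
\begin{equation}\label{eq:cover}
\text{if $d(x,z)\le r^*$ for some $z\in C_i$, then $x$ covers $C_i$.}
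\end{equation}
A set of $k$ points is \emph{good} if each optimal cluster is covered by one of its members.

Each point $z$ fixes a strict order of preference on $S$, by increasing $D(z,\cdot)$.
Among tied points, it puts non-centers first, then its own optimal center, and then the other optimal centers;
remaining ties are broken arbitrarily.
Unless stated otherwise, we form the tiles of a set $X$ by sending each point to its favorite member of $X$.
This is a Voronoi partition under $D$, and the tiles of $O$ are $C_1,\dots,C_k$.
We say that $x$ \emph{beats} $y$ on $C_i$ if more than half of the points of $C_i$ prefer $x$ to $y$.
Two points cannot beat each other on the same cluster.

\begin{fact}\label{fact:winner}
Given a good set $X$ and an LPR cluster $C_i$, exactly one member of $X$, the \emph{winner} of $C_i$ in $X$, has a tile $\epsilon$-close to $C_i$.
It beats all other members of $X$ on $C_i$. Different LPR clusters have different winners in $X$.
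\end{fact}

\begin{proof}
By Lemma~\ref{lem:flat}, $X$ is optimal under $D$, so some tile is $\epsilon$-close to $C_i$.
All optimal clusters have more than $2\epsilon n$ points,
so such a tile contains more than half of $C_i$ and less than half of every other optimal cluster.
\end{proof}

\begin{definition}
A \emph{substitute} for an LPR cluster $C_i$ is a non-center that covers $C_i$ and beats every member of $O-c_i$ on $C_i$.
\end{definition}

By Fact~\ref{fact:winner}, a non-center $p$ that covers $C_i$ is a substitute if and only if it is the winner of $C_i$ in $O-c_i+p$.
We first show that substitutes exist. This is the only step that uses a perturbation other than $D$.

\begin{lemma}\label{lem:exists}
Given an LPR cluster $C_i$ with at least two points, any point $p\ne c_i$ of $S$ minimizing $d(c_i,p)$ is a substitute for $C_i$.
\end{lemma}

\begin{proof}
Let $\delta=d(c_i,p)$. Then $\delta\le r^*$, so $p$ covers $C_i$. We claim that the set
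\[
B=\{z\in C_i\setminus\{c_i\}\mid d(z,O-c_i)\le d(z,p)\}
\]
has at most $\epsilon n$ points.
Let $e$ be the metric obtained from $d$ by adding $\delta$ to the distance between $c_i$ and every other point, and let $\lambda=1+\delta/r^*\le 2$.
On pairs that avoid $c_i$, we have $f_\lambda\circ e\le 2d$.
On the other pairs, $f_\lambda\circ e\le d+2\delta\le 3d$, because $f_\lambda(t)\le t+\delta$ and $p$ is nearest to $c_i$.
So $f_\lambda\circ e$ is a metric $3$-perturbation.
Since $O$ costs at most $r^*+\delta=\lambda r^*$ under $e$, it is optimal under this perturbation by Lemma~\ref{lem:flat}.

Each $z\in B$ satisfies $e(z,O-c_i)\le d(z,p)\le d(z,c_i)+\delta=e(z,c_i)$.
Hence $O$ has a Voronoi partition under $e$, and so under $f_\lambda\circ e$,
in which all points of $B$ leave $c_i$ and all points outside $C_i$ keep their centers.
For $j\ne i$, the tile of $c_j$ contains $C_j$, so it is not $\epsilon$-close to $C_i$.
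Therefore the tile of $c_i$ is, and the claim follows.

If $p$ were in $O$, we would have $|B|=|C_i|-1\ge|C_i|/2>\epsilon n$. So $p$ is a non-center.
Every $z\in C_i\setminus B$, including $c_i$, satisfies $d(z,p)\le d(z,O-c_i)$.
As ties favor non-centers, these points prefer $p$ to every member of $O-c_i$, and they make up more than half of $C_i$.
\end{proof}

Next we show that substitutes cannot be shared.

\begin{lemma}\label{lem:shared}
If every optimal cluster has at least two points, then no point is a substitute for two LPR clusters.
\end{lemma}

\begin{proof}
Suppose $C_1,C_2,C_3$ are LPR and $p$ is a substitute for $C_1$ and $C_2$.
By Lemma~\ref{lem:exists}, we can choose a non-center $q\ne p$ so that $\{p,q\}$ contains a substitute for $C_3$
(if $p$ is one already, any other non-center will do).
For distinct $i,j\in\{1,2,3\}$, the set $X_{ij}=O-c_i-c_j+p+q$ is then good.
Each optimal center in $X_{ij}$ is beaten on $C_i$ by $p$ or by $q$.
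So the winner of $C_i$ in $X_{ij}$ is whichever of $p,q$ beats the other on $C_i$, a point $x_i$ that does not depend on $j$.
Fact~\ref{fact:winner} applied to $X_{ij}$ gives $x_i\ne x_j$.
Thus $x_1,x_2,x_3$ are three distinct members of $\{p,q\}$, a contradiction.
\end{proof}

We can now combine the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $C_1$ and $C_2$ are LPR, $u\in C_1$, $v\in C_2$, and $d(u,v)\le r^*$.
By~\eqref{eq:cover}, each of $u$ and $v$ covers both clusters.

We first dispose of singletons. If some optimal cluster has one point, then $\epsilon n<1$, so $\epsilon$-close sets are equal.
Since $r^*>0$, there is a non-center $s$, and by symmetry we may assume $s\notin C_2$.
Add to $O-c_1-c_2+u$ one of $c_1,s$ that differs from $u$.
The resulting good set is disjoint from $C_2$, and each tile contains its own center.
So no tile equals $C_2$, contradicting Fact~\ref{fact:winner}.
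Hence all optimal clusters have at least two points.

Some non-center $w$ covers both $C_1$ and $C_2$.
Indeed, we can take $u$ or $v$ unless both are centers, in which case $d(c_1,c_2)\le r^*$ and any non-center of $C_1$ will do.
By Lemma~\ref{lem:shared} and symmetry, we may assume that $w$ is not a substitute for $C_1$.
Then the winner of $C_1$ in the good set $O-c_1+w$ is an optimal center $c_j$ with $j\ne1$.
Let $M$ be the set of points of $C_1$ that prefer $c_j$ to $w$, so that $|M|>|C_1|/2$. Because ties favor $w$,
\begin{equation}\label{eq:M}
D(z,c_j)<D(z,w)\le 3r^*\qquad\text{for all }z\in M.
\end{equation}
By~\eqref{eq:D} and~\eqref{eq:cover}, $c_j$ covers $C_1$.

Choose an LPR cluster $C_\ell$ with $\ell\notin\{1,j\}$, and let $p$ be a substitute for it, given by Lemma~\ref{lem:exists}.
The set $O-c_1+p$ is good. The winner of $C_1$ in this set is $c_j$ or $p$, since $c_j$ beats the rest of $O-c_1$ on $C_1$.
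Recall that each point of $C_j$ prefers $c_j$ to all other optimal centers.
Those that prefer $p$ to $c_j$ therefore lie in the tile of $p$ in $O-c_\ell+p$.
This tile is $\epsilon$-close to $C_\ell$, so there are at most $\epsilon n$ of them.
The remaining points of $C_j$, more than $\epsilon n$ in number, lie in the tile of $c_j$ in $O-c_1+p$.
So that tile is not $\epsilon$-close to $C_1$, and the winner of $C_1$ in $O-c_1+p$ is $p$.

In particular, $p$ beats $c_j$ on $C_1$, so some $z\in M$ prefers $p$ to $c_j$.
Then $D(z,p)<3r^*$ by~\eqref{eq:M}, and $p$ covers $C_1$ by~\eqref{eq:D} and~\eqref{eq:cover}.
Thus $p$ is a substitute for both $C_1$ and $C_\ell$, contradicting Lemma~\ref{lem:shared}.
\end{proof}

\section{Conclusion}

We have derived the separation theorem of Balcan and White from two properties of substitutes:
every LPR cluster with at least two points has one, and no two LPR clusters share one.
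The argument never exchanges more than two centers, and it uses only metric perturbations.
A natural next question is whether substitutes can also simplify the analysis of asymmetric $k$-center
under $(3,\epsilon)$-perturbation resilience~\cite{bhw20}, where property~\eqref{eq:cover} is no longer available.

\end{document}
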